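# Sharp Transfer of Sampling Sets in Graphon Signal Processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the quality of a sampling set, measured by its removable constant, passes from one graph to another. Parada-Mayorga and Ribeiro compared these constants under the hypothesis that the two sets occupy the same subset of $[0,1]$. We remove this hypothesis. Every sampling set of a graph or graphon can be transferred, at the same sampling rate, to any graph with $N$ nodes and maximum degree $\Delta$. Beyond the distance between the shift operators, the squared normalized constant changes by at most $\sqrt{\Delta}\min\{\Delta,\sqrt N\}/N^2\le 1/N$. This order is optimal for all $N$ and $\Delta$. For dense graphs, Kadison–Singer rounding gives only $O(N^{-1/2})$. We deduce that transferred optimal sets are nearly optimal, and we give a polynomial-time algorithm whose error on dense graphs has optimal order unless P = NP. Finally, we show that any sampling method for graphs with $n$ nodes lifts to arbitrary large graphs, without node labels, at the optimal loss $n^{-1/2}$.

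## I. Introduction

Sampling theory on graphs asks which nodes must be observed to recover a bandlimited signal. Pesenson [1] answered this through removable sets: one constant attached to the unobserved nodes certifies a bandwidth at which recovery is unique. Optimizing constants of this type underlies practical selection methods [2], which become expensive on large graphs.

Parada-Mayorga and Ribeiro [3] carried removable sets to graphons. Their main result says that two node sets inducing the *same* subset of $[0,1]$ have normalized constants that differ by at most the distance between the graphon shift operators. They derived a convergence theorem from it and proposed reusing optimal sets of small graphs in large ones. The near-optimality of that procedure was tested numerically, and random graph models were left for future work.

In related work, Le, Ruiz and Jegelka [4] proved consistency of uniqueness sets under a separation hypothesis on a mixture model. Führ and Ghandehari [5] proved consistency of average sampling when the degrees converge uniformly. Removable sets have also been extended to multigraphs [6]. To our knowledge, none of these works bounds the distance from a transferred set to the optimum of the target graph. Our first contribution supplies the missing comparison.

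**(C1)** We extend the comparison theorem of [3] to arbitrary sampling sets and graph sizes, with an additional error of at most $1/N$ in the squared constant.

The difficulty in (C1) is to round a fractional choice of nodes. The standard tool for such problems is the solution of the Kadison–Singer problem [7], in the form due to Kyng, Luh and Song [8], recently made algorithmic [9], [10]. It controls a whole matrix and gives an error of order $N^{-1/2}$ on dense graphs. We gain a factor $\sqrt N$ by controlling only the largest eigenvalue and using that edge weights are nonnegative and bounded.

**(C2)** We show that transferred optimal sets are nearly optimal, and that our error term has the right order for every size and maximum degree.

The transfer must be done with care: the procedure in [3] can lose a constant even between graphs with the same induced graphon (Section V).

**(C3)** We compute, in polynomial time, sampling sets whose squared normalized constant is within essentially $1/N$ of the optimum. Achieving $c/N$ is NP-hard for some $c>0$.

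Transferring a set through $[0,1]$ presupposes that the node labels of the two graphs are aligned. Our last contribution dispenses with this.

**(C4)** For graphs drawn from an arbitrary graphon, we replace the operator distance by $3/\sqrt n$ and prove that the optimal constant concentrates.

Sections II and III fix the notation for graphs and graphons. Section IV states the results, Section V gives exactly solvable examples, and Section VI concludes. The proofs are in the appendices.

## II. Graph Signal Processing

A graph $G$ on $[N]=\{1,\dots,N\}$ is given by a symmetric adjacency matrix $A$ with entries in $[0,1]$ and columns $a_1,\dots,a_N$. Loops are allowed. The maximum degree is $\Delta=\max_j\|a_j\|_1$. Unmarked norms are Euclidean or operator norms, and inequalities between vectors are entrywise. The space $\mathcal{PW}_\omega(G)$ is spanned by the eigenvectors of $A$ whose eigenvalues have modulus at least $\omega$.

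**Definition 1** ([1], [3]). For a sampling set $S\subset[N]$, the removable constant of $S^c$ is
$$\Lambda_G(S)=\max\{\|Ax\|:\ \|x\|\le1,\ x=0\text{ on }S\}.$$
We write $\bar\Lambda_G(S)=\Lambda_G(S)/N$. For $\alpha\in[0,1]$, we let $\bar\Lambda^\star_G(\alpha)$ be the minimum of $\bar\Lambda_G(S)$ over sets of $\lfloor\alpha N\rfloor$ nodes.

Smaller constants are better. Any $x\in\mathcal{PW}_\omega(G)$ equals $Ag$ with $\|g\|\le\|x\|/\omega$, so
$$\|x|_S\|^2\ge\big(1-\Lambda_G(S)^2/\omega^2\big)\|x\|^2.$$
Thus $S$ is a stable uniqueness set whenever $\omega>\Lambda_G(S)$.

For $p\in[0,1]^N$ put
$$M(p)=\sum_j p_j\,a_ja_j^{\mathsf T},\qquad f(p)=\|M(p)\|. \tag{1}$$
Then $\Lambda_G(S)^2=f(\mathbf 1_{S^c})$, and $f$ is convex and nondecreasing. Our error term is
$$\gamma_G=\sqrt\Delta\,\min\{\Delta,\sqrt N\}\le N. \tag{2}$$
Since $\|a_j\|\le\min\{\sqrt\Delta,\Delta,\sqrt N\}$, changing one coordinate of $p$ changes $f$ by at most $\|a_j\|^2\le\gamma_G$.

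## III. Graphons and Sampling on Graphons

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Its shift operator is $(T_Wx)(u)=\int_0^1W(u,v)x(v)\,dv$. Divide $[0,1]$ into $N$ equal intervals $I_1,\dots,I_N$. A graph $G$ induces the graphon $W_G$ equal to $A_{ij}$ on $I_i\times I_j$, and a node set $S$ induces the set $\bigcup_{j\in S}I_j$.

**Definition 2.** A *sampling density* of rate $\alpha$ is a measurable function $\sigma:[0,1]\to[0,1]$ with $\int\sigma=\alpha$. Regarding functions as multiplication operators, we put
$$\Lambda_W(\sigma)=\|T_W\sqrt{1-\sigma}\|=\|T_W(1-\sigma)T_W\|^{1/2}.$$
The minimum over densities of rate $\alpha$ is denoted by $\Lambda_W^\star(\alpha)$.

When $\sigma$ is the indicator of a set, $\Lambda_W(\sigma)$ is the removable constant of its complement in the sense of [3]. The minimum exists because the densities of rate $\alpha$ are weakly compact in $L_2$ and $\Lambda_W(\sigma)^2=\sup_{\|x\|=1}\int(1-\sigma)(T_Wx)^2$ is weakly lower semicontinuous. This functional also appears in epidemiology as an effective reproduction number. Its continuity and convexity were studied by Delmas, Dronnier and Zitt [11], [12].

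Let $q_j=N\int_{I_j}\sigma$. The kernel of $T_{W_G}(1-\sigma)T_{W_G}$ equals $M(\mathbf 1-q)_{ij}/N$ on $I_i\times I_j$. Hence
$$\Lambda_{W_G}(\sigma)^2=f(\mathbf 1-q)/N^2. \tag{3}$$

In this notation, the result that we improve reads as follows.

**Theorem 1** ([3, Theorems 4–6]). *If node sets $S_1$ in $G_1$ and $S_2$ in $G_2$ induce the same subset of $[0,1]$, then*
$$|\bar\Lambda_{G_1}(S_1)-\bar\Lambda_{G_2}(S_2)|\le\|T_{W_{G_1}}-T_{W_{G_2}}\|.$$

The triangle inequality behind Theorem 1 applies equally to densities:
$$|\Lambda_W(\sigma)-\Lambda_{W'}(\sigma)|\le\|T_W-T_{W'}\|. \tag{4}$$
The hypothesis of Theorem 1 is restrictive. If the two graphs have coprime sizes, only the empty set and the full set satisfy it.

## IV. Transfer of Sampling Sets between Graphons and Graphs

We first say which node sets may represent a given density.

**Definition 3.** A set $S\subset[N]$ is *compatible* with $\sigma$ if $\{j:q_j=1\}\subset S\subset\{j:q_j>0\}$.

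For a subset of $[0,1]$, a compatible set contains every node whose interval lies in the subset, and only nodes whose intervals meet it. Our main result shows that some compatible set preserves the removable constant.

**Theorem 2.** *Let $W$ be a graphon, $\sigma$ a sampling density of rate $\alpha$, and $G$ a graph with $N$ nodes. Put $\delta=\|T_W-T_{W_G}\|$. There is a set $S_G$ of exactly $\lfloor\alpha N\rfloor$ nodes, compatible with $\sigma$, such that*
$$\big(\Lambda_W(\sigma)-\delta\big)_+^2-\frac{\gamma_G}{N^2}\ \le\ \bar\Lambda_G(S_G)^2\ \le\ \big(\Lambda_W(\sigma)+\delta\big)^2+\frac{\gamma_G}{N^2}. \tag{5}$$
*If every $q_j$ is $0$ or $1$, the terms $\gamma_G/N^2$ can be omitted.*

The proof is in Appendix B. The last case contains Theorem 1.

**Remark 1.** The rounding theorem of [8] gives $z\in\{0,1\}^N$ with
$$\|M(z)-M(p)\|\le4\Big\|\sum_jp_j(1-p_j)\|a_j\|^2a_ja_j^{\mathsf T}\Big\|^{1/2}\le2\Delta^{3/2}.$$
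This has the order of $\gamma_G$ when $\Delta\le\sqrt N$. Above that threshold, $\gamma_G$ is smaller by a factor of order $\Delta/\sqrt N$. Graphs converging to a nonzero graphon have $\Delta$ of order $N$, so the gain is of order $\sqrt N$.

Next we compare optimal constants, for which the labeling is irrelevant. Let $d(W,W')$ be the infimum of $\|T_{W^\phi}-T_{W'}\|$ over measure-preserving bijections $\phi$, where $W^\phi(u,v)=W(\phi(u),\phi(v))$.

**Theorem 3.** *For every graphon $W$, every graph $G$ with $N$ nodes and every $\alpha$, with $d=d(W,W_G)$,*
$$\big(\Lambda^\star_W(\alpha)-d\big)_+^2\ \le\ \bar\Lambda_G^\star(\alpha)^2\ \le\ \big(\Lambda_W^\star(\alpha)+d\big)^2+\frac{\gamma_G}{N^2}. \tag{6}$$

The proof is in Appendix B. The cut distance $\delta_\square$ satisfies $\delta_\square\le d\le\sqrt{8\delta_\square}$ [13, Lemma E.6]. Therefore
$$\sup_\alpha|\bar\Lambda^\star_G(\alpha)-\Lambda_W^\star(\alpha)|\le\sqrt{8\delta_\square(W,W_G)}+N^{-1/2}.$$
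So the optimal constants converge, uniformly in the rate, along every convergent graph sequence of growing size. By comparison, [3, Theorem 7] concerns one fixed set that must be a union of intervals of every graph in the sequence.

The error term cannot be improved at any edge density, even when $d=0$ and $\alpha N$ is an integer.

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For all integers $N\ge2$ and $1\le\Delta\le N$, there are a graph $G$ with $N$ nodes and maximum degree at most $\Delta$, and a rate $\alpha$ with $\alpha N\in\mathbb Z$, such that*
$$\bar\Lambda_G^\star(\alpha)^2\ge\Lambda_{W_G}^\star(\alpha)^2+c\,\frac{\sqrt\Delta\min\{\Delta,\sqrt N\}}{N^2}.$$

The proof is in Appendix C.

### A. Nearly Optimal Sampling Sets in Large Graphs

Call a set $S_H$ of $\alpha n$ nodes in an $n$-node graph $H$ *$\varepsilon$-optimal* if $\bar\Lambda_H(S_H)^2\le\bar\Lambda_H^\star(\alpha)^2+\varepsilon$. The following guarantee justifies reusing such sets.

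**Corollary 1.** *Let $S_H$ be $\varepsilon$-optimal, and let $\delta=\|T_{W_H}-T_{W_G}\|$. Let $S_G$ be given by Theorem 2 for $W=W_H$ and the set induced by $S_H$. Then*
$$\bar\Lambda_G(S_G)\le\Big(\bar\Lambda_G^\star(\alpha)^2+\varepsilon+\frac1n+\frac1N\Big)^{1/2}+2\delta.$$

The proof is in Appendix B. Algorithm 1 performs the transfer.

> **Algorithm 1.** *Input:* $A$, a vector $q\in[0,1]^N$ with sum $\alpha N$, and a precision $L$.
>
> 1. Round each entry of $\mathbf 1-q$ up to a multiple of $2^{-L}$, and call the result $p$.
> 2. For $\ell=L,\dots,1$:
>    - Set $w=2^{-\ell}$ and $J=\{j:p_j/w\text{ is odd}\}$.
>    - Compute signs $s$ on $J$ by the flipping procedure of Lemma 1 (Appendix A).
>    - Replace $s$ by $-s$ if $\sum_js_j<0$, and set $p\leftarrow p+ws$.
> 3. Return $\{j:p_j=0\}$, completed to $\lfloor\alpha N\rfloor$ nodes using nodes with $q_j>0$.

**Theorem 5.** *Let the input be rational and let $0<\varepsilon<1$.*

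*(a) Algorithm 1 can be run deterministically, in time polynomial in the input length and $1/\varepsilon$, so that it returns a compatible set $S$ of $\lfloor\alpha N\rfloor$ nodes with*
$$\Lambda_G(S)^2\le f(\mathbf 1-q)+\gamma_G+\varepsilon.$$
*Within the same time bound one can find, for any $m$, a set of $m$ nodes that minimizes $\Lambda_G(S)^2$ up to an additive error $\gamma_G+2\varepsilon\le N+2\varepsilon$.*

*(b) For some absolute $c>0$, it is NP-hard to approximate $\min_{|S|=m}\Lambda_G(S)^2$ within an additive error $cN$.*

The proof is in Appendix D.

### B. Transfer without Node Labels

Let $n\ge2$ and draw $u_1,\dots,u_n$ independently and uniformly from $[0,1]$. Let $H$ be the loopless graph whose weights are either the numbers $W(u_j,u_k)$ or independent Bernoulli variables with these means. The points $u_j$ are not observed.

For some graphons, $\mathbb E\,d(W,W_H)$ has order at least $1/\sqrt{\log n}$ [14, Theorem 2]. Bounds through the operator distance therefore require exponentially large graphs $H$. We avoid that distance altogether.

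A *method* $\mathcal M$ is a measurable, possibly randomized rule that selects $m=\alpha n$ nodes from an $n\times n$ adjacency matrix. Its *lift* is the density of rate $\alpha$ given by
$$\sigma_{\mathcal M}(u)=\frac1n\sum_{j=1}^n\mathbb P\big(j\in\mathcal M(H)\mid u_j=u\big).$$

**Theorem 6.** *For every graphon $W$ and every method $\mathcal M$:*

*(a)* $\ \Lambda_W(\sigma_{\mathcal M})\le\big(\mathbb E\,\bar\Lambda_H(\mathcal M(H))^2\big)^{1/2}+3/\sqrt n$.

*(b) For all $t>0$,*
$$\mathbb P\Big(\big|\bar\Lambda_H^\star(\alpha)^2-\Lambda_W^\star(\alpha)^2\big|>\frac{8+t}{\sqrt n}\Big)\le2e^{-t^2/2}.$$

*(c) If $\mathcal M$ returns $\varepsilon$-optimal sets, then $\Lambda_W(\sigma_{\mathcal M})^2\le\Lambda_W^\star(\alpha)^2+\varepsilon+14/\sqrt n$.*

*The order in (c) is optimal. For even $n$, $\alpha=1/2$ and Bernoulli edges, there is a graphon for which every method has $\Lambda_W(\sigma_{\mathcal M})^2\ge\Lambda_W^\star(\alpha)^2+1/(128\sqrt n)$.*

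The proof is in Appendix E. Estimating a dense optimization problem from a random submatrix is a classical idea; see [15] and the references there. Theorem 6 also transfers the solution, and it does so through a local rule.

Given a large graph $G$, treat each node $v$ independently as follows. Place $v$ at a uniformly random position in a list of $n$ nodes whose other entries are drawn uniformly with replacement. Read the weights between distinct positions, run $\mathcal M$, and keep $v$ if its position is selected. At the end, add or delete arbitrary nodes to reach the size $\lfloor\alpha N\rfloor$.

**Corollary 2.** *If $\mathcal M$ returns $\varepsilon$-optimal sets, then on every graph $G$ with $N\ge n$ nodes this rule produces a set $S$ with*
$$\mathbb E\,\bar\Lambda_G(S)^2\le\bar\Lambda_G^\star(\alpha)^2+\varepsilon+16/\sqrt n.$$

The proof is in Appendix E.

## V. Examples

**Complete graphs.** Let $A$ be the all-ones matrix, so that $\gamma_G=N$. Then $\Lambda_{W_G}(\sigma)^2=1-\alpha$ and $\bar\Lambda_G(S)^2=1-|S|/N$. For $|S|=\lfloor\alpha N\rfloor$, the difference tends to $1/N$ as $\alpha N$ increases to an integer. The coefficient $1$ of $\gamma_G$ in the upper bounds (5) and (6) is therefore best possible.

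**Paley graphs.** For a prime $N\equiv1\pmod4$, the Paley graph is regular of degree $k=(N-1)/2$, and its other eigenvalues are $(-1\pm\sqrt N)/2$. If $|S|=\alpha N<N$, testing with $\mathbf 1_{S^c}$ gives
$$\Lambda_G(S)^2\ge(1-\alpha)k^2+\alpha(\sqrt N-1)^2/4.$$
The constant density has $N^2\Lambda_{W_G}(\sigma)^2=(1-\alpha)k^2$. So a normalized loss of order $1/N$ occurs at every fixed rate in $(0,1)$, even for unweighted regular graphs.

**Two cliques.** Let $W$ be the indicator of $[0,\frac12]^2\cup[\frac12,1]^2$. Let $H$ and $G$ induce $W$ and have $n$ and $N=n+2$ nodes, where $4\mid n$. The odd nodes of $H$ form an optimal set of rate $1/2$, with $\bar\Lambda_H^2=1/8$.

The $n-2$ points $i/n$ with $0<i<n$ and $i\ne n/2$ lie in the interiors of distinct intervals of $G$. Thus $0<q_j<1$ for all but four nodes. The algorithm of [3] completes its set arbitrarily among these nodes, so it may leave at most four samples in the second clique. In that case $\bar\Lambda_G^2\to1/4$, although $\delta=0$. Theorem 2 gives $\bar\Lambda_G^2\le1/8+1/N$.

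## VI. Conclusions and Discussion

The comparison of removable constants does not require identical sampling sets. The worst-case price for dropping that hypothesis has order $\gamma_G/N^2$ for every size and maximum degree. This yields guarantees against the true optimum of the target graph. With random subgraphs, the alignment of labels can be dropped too, at a price of order $n^{-1/2}$.

Two limitations remain. As in [3], optimality refers to the removable constant, which is a sufficient certificate for stable recovery; we do not claim to minimize the reconstruction error itself. Also, when $\alpha N$ is an integer, our results place the best constant in front of $1/N$ in (6) between $1/4$ and $1$, and do not determine it.

## Appendix A. Rounding Lemmas

The first lemma builds on an idea of Berman, Halpern, Kaftal and Weiss [16], who paved nonnegative matrices with an extremal partition weighted by a Perron vector. We apply the partition argument to a resolvent. The weights come from a nonlinear fixed point that pays for the diagonal terms.

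**Lemma 1.** *Let $p\in[0,1]^N$, $w>0$ and $J\subset[N]$ satisfy $w\le p_j\le1-w$ for $j\in J$. There is a vector $s$, equal to $\pm1$ on $J$ and to $0$ elsewhere, such that for both signs*
$$|f(p\pm ws)-f(p)|\le w\gamma_G.$$

*Proof.* Zero columns may receive any sign, so we assume $a_j\neq0$ for $j\in J$.

*Step 1: the weights.* For $x\ge0$ define
$$\Phi(x)_i=\max_j\,a_j(i)\,a_j^{\mathsf T}x.$$
Each entry is at most $\sqrt\Delta\|x\|$, so $\|\Phi(x)\|\le\sqrt{\Delta N}\|x\|$. Since $\|A\|\le\Delta$, we also have
$$\|\Phi(x)\|^2\le\sum_j\|a_j\|^2(a_j^{\mathsf T}x)^2\le\Delta^3\|x\|^2.$$
Hence $\|\Phi(x)\|\le\gamma_G\|x\|$. Moreover $|\Phi(x)-\Phi(x')|\le\Phi(|x-x'|)$ entrywise, so $\Phi$ is $\gamma_G$-Lipschitz.

Fix $\eta>0$ and $\lambda\ge f(p)+w\gamma_G+\eta$. The map
$$x\mapsto\lambda^{-1}\big(M(p)x+w\Phi(x)+2\cdot\mathbf 1\big) \tag{7}$$
is a contraction of the nonnegative orthant with ratio at most $1-\eta/\lambda$. Its fixed point satisfies
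$$\lambda x\ge M(p)x+w\Phi(x)+\mathbf 1. \tag{8}$$
From now on we use only $x\ge0$ and (8). Put $y_j=a_j^{\mathsf T}x$ for $j\in J$. Then $y_j\ge\|a_j\|_1/\lambda>0$.

*Step 2: the resolvent.* Let $F=M(p)-w\sum_{j\in J}a_ja_j^{\mathsf T}$. This matrix is positive semidefinite and entrywise nonnegative, and $\|F\|<\lambda$. Therefore
$$R=(\lambda I-F)^{-1}=\sum_{k\ge0}\lambda^{-k-1}F^k$$
is positive definite and entrywise at least $I/\lambda$. Put $K_{jk}=a_j^{\mathsf T}Ra_k\ge0$ for $j,k\in J$.

For each $j\in J$ we have $\Phi(x)\ge y_ja_j$. So (8) gives
$$(\lambda I-F)x\ge w\sum_{k\in J}y_ka_k+wy_ja_j+\mathbf 1.$$
Multiplying by the nonnegative row vector $a_j^{\mathsf T}R$, we obtain
$$y_j\ge w\sum_{k\in J}K_{jk}y_k+wK_{jj}y_j+\|a_j\|_1/\lambda. \tag{9}$$

*Step 3: flipping signs.* Start from any signs on $J$. Call $j$ *violated* if
$$2w\sum_{k:\,s_k=s_j}K_{jk}y_k>y_j.$$
Consider the cut weight $\sum_{s_j=1,\,s_k=-1}y_jy_kK_{jk}$. By (9), flipping the sign of a violated $j$ increases it by
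$$y_j\Big(2\sum_{k:\,s_k=s_j}K_{jk}y_k-\sum_{k\in J}K_{jk}y_k-K_{jj}y_j\Big)>\frac{\|a_j\|_1^2}{w\lambda^2}. \tag{10}$$
After finitely many such flips, no index is violated.

*Step 4: conclusion.* Let $B$ have as columns the vectors $a_j$ of one sign class. The nonnegative matrix $2wB^{\mathsf T}RB$ maps the positive vector $y$, restricted to that class, to a vector that is entrywise no larger. Its spectral radius is thus at most $1$. It follows that $2wR^{1/2}BB^{\mathsf T}R^{1/2}\preceq I$, that is,
$$F+2wBB^{\mathsf T}\preceq\lambda I.$$
This also holds if the class is empty. For the two classes, the left side is $M(p+ws)$ and $M(p-ws)$. Hence $f(p\pm ws)\le\lambda$.

Now take $\lambda=f(p)+w\gamma_G+\eta$ and let $\eta\to0$. There are finitely many sign vectors, so one of them satisfies $f(p\pm ws)\le f(p)+w\gamma_G$. Convexity then gives
$$f(p\pm ws)\ge2f(p)-f(p\mp ws)\ge f(p)-w\gamma_G.\qquad\blacksquare$$

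The second lemma uses the digit-by-digit rounding of Lovász, Spencer and Vesztergombi [17].

**Lemma 2.** *For every $p\in[0,1]^N$ there is a random $z\in\{0,1\}^N$ with $\mathbb Ez=p$ such that every outcome satisfies $|f(z)-f(p)|\le\gamma_G$.*

*Proof.* Suppose first that $2^Lp$ is an integer vector. For $\ell=L,\dots,1$, apply Lemma 1 with $w=2^{-\ell}$ and $J=\{j:p_j/w\text{ is odd}\}$. Replace $p$ by $p+ws$ or $p-ws$ according to a fair coin. This step preserves the mean and makes every coordinate a multiple of $2w$. The total change in $f$ is at most $\gamma_G\sum_{\ell\ge1}2^{-\ell}=\gamma_G$.

For general $p$, approximate by dyadic vectors and pass to a convergent subsequence of the resulting laws on $\{0,1\}^N$. An outcome of the limit law is eventually an outcome of these laws, so the bound follows from the continuity of $f$. ∎

## Appendix B. Proofs of Theorems 2 and 3 and Corollary 1

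*Proof of Theorem 2.* Let $p=\mathbf 1-q$ and $m=\lfloor\alpha N\rfloor$. By (3) and (4), it suffices to find a compatible set $S$ of size $m$ with
$$|\Lambda_G(S)^2-f(p)|\le\gamma_G. \tag{11}$$
If $q$ is an integer vector, its support has zero error.

In general, take $z$ from Lemma 2. Since $\mathbb Ez=p$, every outcome $\{j:z_j=0\}$ is compatible, and the expected size is $\alpha N$. So some outcome has at most $m$ nodes, and some outcome has at least $m$ nodes. Enlarge the first and shrink the second to compatible sets $S'$ and $S''$ of size $m$. By monotonicity,
$$\Lambda_G(S')^2\le f(p)+\gamma_G,\qquad\Lambda_G(S'')^2\ge f(p)-\gamma_G.$$

Pass from $S'$ to $S''$ by exchanging one node of $S'\setminus S''$ for one node of $S''\setminus S'$ at a time. All intermediate sets are compatible. Each exchange changes $\Lambda_G^2$ by at most $\gamma_G$, because its two halves act in opposite directions. The first set on this path with $\Lambda_G^2\ge f(p)-\gamma_G$ satisfies (11). ∎

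*Proof of Theorem 3.* The set induced by $\lfloor\alpha N\rfloor$ nodes can be enlarged to measure $\alpha$ without increasing its constant. Together with Theorem 2, applied to an optimal density of $W_G$, this gives
$$\Lambda_{W_G}^\star(\alpha)^2\le\bar\Lambda_G^\star(\alpha)^2\le\Lambda_{W_G}^\star(\alpha)^2+\gamma_G/N^2. \tag{12}$$
The quantity $\Lambda_W^\star(\alpha)$ is unchanged when $W$ is replaced by $W^\phi$. Hence (4) gives $|\Lambda_W^\star(\alpha)-\Lambda_{W_G}^\star(\alpha)|\le d$, and (6) follows. ∎

*Proof of Corollary 1.* Apply Theorem 3 to the graph $H$ and the graphon $W_G$, and use (12). This gives
$$\bar\Lambda_H(S_H)^2\le(\bar\Lambda_G^\star(\alpha)+\delta)^2+\varepsilon+1/n.$$
Theorem 2 gives $\bar\Lambda_G(S_G)^2\le(\bar\Lambda_H(S_H)+\delta)^2+1/N$. Now apply twice the inequality $\sqrt{(a+b)^2+c}\le\sqrt{a^2+c}+b$, valid for $a,b,c\ge0$. ∎

## Appendix C. Proof of Theorem 4

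Let $b=\lfloor\Delta/200\rfloor$. If $b<1300$, then $\Delta$ is bounded, and a constant gap in $\Lambda_G^2$ suffices. Take two loops of weight one, no other edges, and $\alpha N=1$. Every one-node set has $\Lambda_G^2=1$, while sampling half of each loop gives $f=1/2$.

Otherwise, let $k$ be the largest even integer not exceeding $\min\{b/13,N/(2b)\}$. Then
$$k\ge100,\qquad k+1\le b/12,\qquad(k+1)b+k\le N.$$
Also, $b\sqrt k$ is at least a constant multiple of $\sqrt\Delta\min\{\Delta,\sqrt N\}$.

*The graph.* Take blocks $V_0,\dots,V_k$ of $b$ nodes each and connector nodes $c_1,\dots,c_k$. Give weight $\theta\in[0,\frac12]$ to all of $V_0\times V_0$, and weight $\frac12$ to all of $V_j\times V_j$ for $j\ge1$. Join $c_j$ with weight one to every node of $V_0\cup V_j$. The remaining nodes are isolated. The maximum degree is $2b\le\Delta$.

Let $p=\frac12$ on the connectors and $p=1$ elsewhere, so that $\alpha N=k/2$. Put $\lambda=f(p)$. We will choose $\theta$ so that every set $S$ of $k/2$ nodes satisfies
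$$\Lambda_G(S)^2\ge\lambda+b\sqrt k/30. \tag{13}$$
By (3), this proves the theorem.

*The choice of $\theta$.* Let $x\ge0$ be an eigenvector of $M(p)$ for $\lambda$. It vanishes on the isolated nodes. After averaging over the symmetries of the construction, it takes a value $x_0$ on $V_0$, a value $x_1$ on the other blocks, and a value $x_2$ on the connectors. The corresponding values of $Ax$ are
$$y_0=\theta bx_0+kx_2,\qquad y_1=\tfrac b2x_1+x_2,\qquad y_2=b(x_0+x_1).$$
The eigenvalue equations read
$$\lambda x_0=\theta by_0+\tfrac k2y_2,\qquad\lambda x_1=\tfrac b2y_1+\tfrac12y_2,\qquad\lambda x_2=b(y_0+y_1).$$

Set $\lambda_0=b^2/4+2b(\sqrt k+1)$, and suppose that $\lambda\ge\lambda_0$. Since $\lambda-b(k+1)\ge b^2/6$, the third equation gives $x_2\le3(x_0+x_1)$. The second then gives $(\lambda-b^2/4)x_1\le2b(x_0+x_1)$. Hence
$$x_1\le x_0/\sqrt k,\qquad x_2\le3.3\,x_0,\qquad x_0>0. \tag{14}$$

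If $\theta=0$, the first equation would now give $\lambda\le kb<\lambda_0$, a contradiction. So $\lambda<\lambda_0$ at $\theta=0$. At $\theta=\frac12$, the Rayleigh quotient of $\mathbf 1_{V_0}$ is $b^2/4+kb/2\ge\lambda_0$. By continuity we can fix $\theta$ with $\lambda=\lambda_0$. Then (14) holds, and we normalize $x_0=1$.

*A test vector.* Given $S$, choose a set $S'$ of $k/2$ connectors that contains every connector in $S$. Let $s_j=-1$ if $c_j\in S'$, and $s_j=1$ otherwise. Put
$$v=\sum_{j=1}^ks_j\mathbf 1_{V_j},\qquad t=\frac1{5\sqrt k},\qquad x'=x+tv,\qquad y'=Ax'.$$
We have $y'(c_j)=b(1+x_1+ts_j)\ge0.98\,b$. By (14), $|y'|\le0.8\,b$ at all other nodes. Hence $\sum_Sy'^2\le\sum_{S'}y'^2$, and
$$\Lambda_G(S)^2\|x'\|^2\ge\sum_{i\notin S'}y'(i)^2=x'^{\mathsf T}M(p)x'+\frac12\sum_js_j\,y'(c_j)^2.$$

Since $\sum_js_j=0$, the last term equals $kb^2t(1+x_1)$, and $v$ is orthogonal to $x$. Also $\|v\|^2=kb$ and $v^{\mathsf T}M(p)v\ge\frac{b^2}4\|v\|^2$. Therefore
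$$\big(\Lambda_G(S)^2-\lambda\big)\|x'\|^2\ge kb^2\big(t-2(\sqrt k+1)t^2\big)\ge b^2\sqrt k/10.$$
Finally, $\|x'\|^2\le b+b+11k+b/25\le3b$. This proves (13). ∎

## Appendix D. Proof of Theorem 5

*(a)* The sum of $p$ never decreases, and coordinates equal to $0$ or $1$ are never changed. So the output is compatible and has the stated size.

Choose a rational $\beta>0$ with $N\beta^2\le\varepsilon/3$, and replace by zero every column with $\|a_j\|_1<\beta$. This lowers $f$ by at most $\varepsilon/3$. The proof of Lemma 1 still applies, since it does not use the symmetry of $A$. Choose $L$ with $N^22^{-L}\le\varepsilon/3$, so that the initial rounding raises $f$ by at most $\varepsilon/3$. Both $1/\beta$ and $2^L$ can be taken polynomial in $N/\varepsilon$. Put $\eta=\varepsilon/(6L)$.

In each round, compute a rational $\lambda$ that exceeds $f(p)+w\gamma_G$ by an amount between $\eta$ and $2\eta$. Iterate (7) from $x^{(0)}=0$. Then
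$$\lambda\|x^{(r+1)}-x^{(r)}\|\le2\sqrt N(1-\eta/\lambda)^r,\qquad\|x^{(r)}\|\le2\sqrt N/\eta.$$
So $x^{(r)}$ satisfies (8) once $r\ge(\lambda/\eta)\ln(2\sqrt N)$.

Multiplying (9) by $y_j$ and summing shows that every cut weight is at most $\|y\|^2/w\le4N^3/(w\eta^2)$. By (10), there are at most $4N^3\lambda^2/(\eta\beta)^2$ flips, where $\lambda=O(N^2)$. All these computations are exact and involve rationals of polynomial length. The rounds raise $f$ by at most $\gamma_G+2L\eta=\gamma_G+\varepsilon/3$ in total. This proves the first claim.

For the second claim, minimize the convex Lipschitz function $f(\mathbf 1-q)$ over $\{q\in[0,1]^N:\sum_jq_j=m\}$ to accuracy $\varepsilon$ by the ellipsoid method. Then run Algorithm 1.

*(b)* Charikar, Newman and Nikolov [18] proved the following. For matrices $C_0\in\{0,1\}^{r\times n}$ with $r=O(n)$, it is NP-hard to distinguish between these two cases, where $c_0>0$ is absolute:

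- $C_0s=0$ for some $s\in\{\pm1\}^n$;
- $\|C_0s\|^2\ge c_0n^2$ for all $s\in\{\pm1\}^n$.

Pad $C_0$ with zeros to size $h\times2h$, where $h=2\max\{r,n\}$. Every original sign vector then extends to a balanced one. Subtract from each row its mean, and call the result $C$. Its entries lie in $[-1,1]$, $C\mathbf 1=0$, and $Cs=C_0s$ for balanced $s$. With $E$ the all-ones $h\times2h$ matrix, put
$$B=\frac12\begin{bmatrix}E+C\\E-C\end{bmatrix}.$$
All row and column sums of $B$ equal $h$. Let $G$ be the bipartite graph with weight matrix $B$, so that $N=4h$, and let $m=2h$.

Let $U_1$ and $U_2$ be the unsampled rows and columns, so that $|U_1|+|U_2|=2h$. Then $\Lambda_G(S)$ is the larger of the norms of the row submatrix on $U_1$ and the column submatrix on $U_2$. Testing with constant vectors gives $\Lambda_G(S)^2\ge\frac h2\max\{|U_1|,|U_2|\}$. This is at least $h^2/2+h/2$ unless $|U_2|=h$. If $|U_2|=h$, then $s=2\cdot\mathbf 1_{U_2}-\mathbf 1$ is balanced, and
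$$\Lambda_G(S)^2\ge\frac{\|B\mathbf 1_{U_2}\|^2}h=\frac{h^2}2+\frac{\|Cs\|^2}{8h}.$$
In the second case above, the minimum is therefore at least $h^2/2+c'N$ for an absolute $c'>0$.

In the first case, take $U_2$ with $Cs=0$, and let $U_1$ consist of $h/2$ pairs of rows $\{i,i+h\}$. Each of the two submatrices has constant row and column sums, equal to $h$ and $h/2$ in some order. Hence $\Lambda_G(S)^2=h^2/2$. An additive error below $c'N/2$ would distinguish the two cases. ∎

## Appendix E. Proofs of Theorem 6 and Corollary 2

Write $W_u=W(u,\cdot)$. For $S\subset[n]$ define
$$\Gamma(S)^2=\Big\|\frac1n\sum_{j\notin S}W_{u_j}\otimes W_{u_j}\Big\|,\qquad Z=\max_{S}|\bar\Lambda_H(S)-\Gamma(S)|.$$

**Lemma 3.** $\mathbb EZ^2\le9/n$.

*Proof.* Let $A$ be the adjacency matrix of $H$. Put $\hat C=A^2/n$ and $C_{jk}=\langle W_{u_j},W_{u_k}\rangle$. Both matrices have entries in $[0,1]$. Therefore $n\bar\Lambda_H(S)^2$ and $n\Gamma(S)^2$ are the maxima of $x^{\mathsf T}\hat Cx$ and $x^{\mathsf T}Cx$ over *nonnegative* $x$ with $\|x\|\le1$ that vanish on $S$.

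Put $D_{jk}=\hat C_{jk}^{1/2}-C_{jk}^{1/2}$. For such $x$, the triangle inequality in $\ell_2$ with weights $x_jx_k$, followed by Cauchy–Schwarz, gives
$$\Big(\sqrt{x^{\mathsf T}\hat Cx}-\sqrt{x^{\mathsf T}Cx}\Big)^2\le\sum_{j,k}x_jx_kD_{jk}^2\le1+\Big(\sum_{j\ne k}D_{jk}^4\Big)^{1/2}.$$
The right side thus bounds $nZ^2$.

Fix $j\ne k$ and condition on $u_j,u_k$. Put $\nu=nC_{jk}$. Then $X=n\hat C_{jk}$ is a sum of $n-2$ independent $[0,1]$-valued variables. Its mean is $\mu=\nu-2\nu/n$, so $0\le\nu-\mu\le\sqrt{2\nu}$.

If $\nu\ge1$, then $\mathbb E(X-\mu)^4\le3\mu^2+\mu\le4\nu^2$. Minkowski's inequality gives
$$\mathbb E(\sqrt X-\sqrt\nu)^4\le\nu^{-2}\,\mathbb E(X-\nu)^4\le64.$$
If $\nu<1$, then $\mathbb E(\sqrt X-\sqrt\nu)^4\le\mathbb E(X-\nu)^2\le3$. In both cases $\mathbb ED_{jk}^4\le64/n^2$. Hence $n\,\mathbb EZ^2\le1+8$. ∎

*Proof of Theorem 6.* The definition of the lift gives
$$T_W(1-\sigma_{\mathcal M})T_W=\mathbb E\,\frac1n\sum_{j\notin\mathcal M(H)}W_{u_j}\otimes W_{u_j}.$$
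By convexity of the norm, $\Lambda_W(\sigma_{\mathcal M})^2\le\mathbb E\,\Gamma(\mathcal M(H))^2$. Part (a) follows from Lemma 3 and Minkowski's inequality. Since $\Gamma$ and $\bar\Lambda_H$ are at most $1$, their squares differ by at most $2Z$. So we also have
$$\Lambda_W^\star(\alpha)^2\le\Lambda_W(\sigma_{\mathcal M})^2\le\mathbb E\,\bar\Lambda_H(\mathcal M(H))^2+6/\sqrt n. \tag{15}$$

Conversely, let $\sigma$ be an optimal density. Put each $j$ in $S$ independently with probability $\sigma(u_j)$. The operator defining $\Gamma(S)$ is an average of $n$ independent operators with mean $T_W(1-\sigma)T_W$ and Hilbert–Schmidt norm at most $1$. Hence
$$\mathbb E\,\Gamma(S)^2\le\Lambda_W^\star(\alpha)^2+1/\sqrt n.$$
Now adjust $S$ to size $m$. Adding a node does not increase $\Gamma^2$, and deleting one increases it by at most $1/n$. Since $|S|$ is binomial with mean $m$, we have $\mathbb E(|S|-m)_+\le\sqrt n/4$. Using Lemma 3 again,
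$$\mathbb E\,\bar\Lambda_H^\star(\alpha)^2\le\Lambda_W^\star(\alpha)^2+7.25/\sqrt n. \tag{16}$$
Inequalities (15) and (16) prove (c). Applied to an optimal method, they also show that the mean of $\bar\Lambda_H^\star(\alpha)^2$ is within $8/\sqrt n$ of $\Lambda_W^\star(\alpha)^2$.

The graph $H$ is a function of $n$ independent variables, the $j$th consisting of $u_j$ and the uniform coins for the edges $\{i,j\}$ with $i<j$. Changing the $j$th variable affects only row and column $j$. Setting that row and column to zero lowers each $\Lambda_H(S)^2$ by an amount in $[0,2n]$. So $\bar\Lambda_H^\star(\alpha)^2$ has bounded differences $2/n$, and McDiarmid's inequality gives (b).

For the lower bound, let $\kappa=1/(4\sqrt n)$. Take $W(u,v)=g(u)g(v)$, where $g=\frac12$ on the first half of $[0,1]$ and $g=\frac12+\kappa$ on the second. Then
$$\Lambda_W(\sigma)^2=\|g\|^2\int(1-\sigma)g^2.$$
The lift takes constant values $\sigma_-$ and $\sigma_+$ on the two halves, with $\sigma_-+\sigma_+=1$.

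Moving $u_j$ from the first half to the second changes $n-1$ edge probabilities. Each of them starts in $[\frac14,\frac38]$ and moves by at most $3\kappa/4$. The Kullback–Leibler divergence between the two laws of $H$ is therefore at most $3n\kappa^2=3/16$. By Pinsker's inequality, $\sigma_+-\sigma_-\le\frac12$, so $\sigma_-\ge\frac14$. Comparing with the indicator of the second half gives
$$\Lambda_W(\sigma_{\mathcal M})^2-\Lambda_W^\star(\tfrac12)^2\ge\|g\|^2\,\frac{\sigma_-}2\,(\kappa+\kappa^2)\ge\frac1{128\sqrt n}.\qquad\blacksquare$$

*Proof of Corollary 2.* Apply Theorem 6 to $W_G$ with weighted edges. The rule keeps the nodes independently, with probabilities $q_v$ equal to the values of $\sigma_{\mathcal M}$ on the intervals $I_v$. Let $z$ be the indicator of the nodes not kept. In Frobenius norm,
$$\mathbb E\|M(z)-M(\mathbf 1-q)\|_F^2\le\tfrac14\sum_v\|a_v\|^4\le N^3/4.$$
The final adjustment deletes at most $\sqrt N/4+1$ nodes in expectation, and each deletion raises $\bar\Lambda_G^2$ by at most $1/N$. By (3),
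$$\mathbb E\,\bar\Lambda_G(S)^2\le\Lambda_{W_G}(\sigma_{\mathcal M})^2+2/\sqrt N.$$
Theorem 6(c) and (12) complete the proof. ∎

## References

[1] I. Pesenson, "Sampling in Paley–Wiener spaces on combinatorial graphs," *Trans. Amer. Math. Soc.*, vol. 360, 2008.

[2] A. Anis, A. Gadde, and A. Ortega, "Efficient sampling set selection for bandlimited graph signals using graph spectral proxies," *IEEE Trans. Signal Process.*, vol. 64, 2016.

[3] A. Parada-Mayorga and A. Ribeiro, "Sampling and uniqueness sets in graphon signal processing," arXiv:2401.06279.

[4] T. Le, L. Ruiz, and S. Jegelka, "A Poincaré inequality and consistency results for signal sampling on large graphs," *ICLR*, 2024, arXiv:2311.10610.

[5] H. Führ and M. Ghandehari, "Consistent sampling of Paley–Wiener functions on graphons," arXiv:2502.05691.

[6] A. Parada-Mayorga, "Sampling of signals on multigraphs: From removable and uniqueness sets to spectral proxies," arXiv:2610.25643.

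[7] A. Marcus, D. Spielman, and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, vol. 182, 2015.

[8] R. Kyng, K. Luh, and Z. Song, "Four deviations suffice for rank 1 matrices," arXiv:1901.06731.

[9] E. Ezeunala and H. Jiang, "Kadison–Singer in deterministic polynomial time," arXiv:2609.17266.

[10] A. Jadbabaie, A. Saberi, and S. Sra, "Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time," arXiv:2609.23855.

[11] J.-F. Delmas, D. Dronnier, and P.-A. Zitt, "Targeted vaccination strategies for an infinite-dimensional SIS model," arXiv:2103.10330.

[12] J.-F. Delmas, D. Dronnier, and P.-A. Zitt, "The effective reproduction number: Convexity, concavity and invariance," arXiv:2211.11862.

[13] S. Janson, *Graphons, Cut Norm and Distance, Couplings and Rearrangements*, NYJM Monographs, vol. 4, 2013.

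[14] O. Klopp and N. Verzelen, "Optimal graphon estimation in cut distance," arXiv:1703.05101.

[15] M. Rudelson and R. Vershynin, "Sampling from large matrices: An approach through geometric functional analysis," *J. ACM*, vol. 54, 2007.

[16] K. Berman, H. Halpern, V. Kaftal, and G. Weiss, "Matrix norm inequalities and the relative Dixmier property," *Integral Equations Operator Theory*, vol. 11, 1988.

[17] L. Lovász, J. Spencer, and K. Vesztergombi, "Discrepancy of set-systems and matrices," *European J. Combin.*, vol. 7, 1986.

[18] M. Charikar, A. Newman, and A. Nikolov, "Tight hardness results for minimizing discrepancy," *Proc. SODA*, 2011.
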